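# A short proof of the convergence rates for latent generalized correlation matrix estimation in transelliptical distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent correlation matrix of a transelliptical distribution is usually estimated by an entrywise sine transformation of the Kendall's tau sample matrix. Han and Liu [*Bernoulli* **23** (2017) 23–57] proved that, under a sign sub-Gaussian condition, both matrices converge at the parametric rate in the restricted spectral norm. Their proof and its later variants expand the sine around the population matrix and treat the linear term and the remainder separately. In this paper, we give a proof that needs no such decomposition. It rests on one deterministic fact: on correlation matrices, the sine transformation is Lipschitz with constant less than 4 in every restricted spectral norm. We recover the theorem with its explicit constants, and the bound for the latent matrix loses its second-order term. The spectral norm rates of Han and Liu are recovered as well.

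## 1. Introduction

Many multivariate procedures take an estimated correlation matrix as their input. When the data are heavy-tailed, it is natural to build this input from ranks. In the transelliptical model, the latent correlation matrix $\Sigma$ and the Kendall's tau matrix $T$ satisfy $\Sigma=\sin[\frac\pi2T]$, where square brackets indicate that a function acts entrywise. One therefore estimates $\Sigma$ by $\widehat\Sigma=\sin[\frac\pi2\widehat T]$, with $\widehat T$ the Kendall's tau matrix of $n$ observations in $\mathbb R^d$.

The main result of Han and Liu [5, Theorem 4.11] controls both estimators in the restricted spectral norm $\|\cdot\|_{2,s}$. For $1\le s\le d$ and $0<\alpha<1$, put
$$
u:=s\{3+\log(d/s)\}+\log(1/\alpha).
$$
Suppose that the sign sub-Gaussian condition holds with constant $K$ and that $u/n$ is small. Their theorem states that, with probability larger than $1-2\alpha$,
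$$
\|\widehat T-T\|_{2,s}\le 4(2K)^{1/2}\|T\|_2\sqrt{u/n}. \tag{1.1}
$$
For transelliptical data it also states that, with probability larger than $1-2\alpha-\alpha^2$,
$$
\|\widehat\Sigma-\Sigma\|_{2,s}\le 2\pi^2(2K)^{1/2}\|\Sigma\|_2\sqrt{u/n}+\pi^2\,\frac{s\log(d/\alpha)}{n}. \tag{1.2}
$$

We simplify the proof in two places. The principal change is in the passage from (1.1) to (1.2). Both $T$ and $\widehat T$ are positive semidefinite, so Hadamard multiplication by either one is a contraction. Expanding the sine at zero and telescoping each power then gives, for every sample,
$$
\|\widehat\Sigma-\Sigma\|_{2,s}\le 4\,\|\widehat T-T\|_{2,s}. \tag{1.3}
$$
Hence (1.2) holds on the same event as (1.1), with $16$ in place of $2\pi^2$ and without the last term.

The second change is smaller. To prove (1.1), we test $\widehat T-T$ against one random sparse vector. This replaces the net, the bound on its size and the approximation lemma that accompanies it.

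### 1.1. Discussion with related works

The closest earlier arguments start from the decomposition
$$
\widehat\Sigma-\Sigma=\tfrac\pi2\cos[\tfrac\pi2T]\circ(\widehat T-T)+R,\qquad |R_{jk}|\le\tfrac{\pi^2}{8}(\widehat T_{jk}-T_{jk})^2 .
$$
Han and Liu [5] bound the cosine multiplier through a formula for $\mathbb E|Y_jY_k|$ with $Y$ Gaussian. They bound $R$ on a second event, obtained from Hoeffding's inequality and a union bound over the entries.

The simplest earlier treatment known to us is that of Wegkamp and Zhao [13, Theorem 2.2]. They prove the deterministic inequality
$$
\|\widehat\Sigma-\Sigma\|_2\le\pi\|\widehat T-T\|_2+\tfrac{\pi^2}{8}\|\widehat T-T\|_2^2 .
$$
Applied to principal submatrices and combined with (1.1), it leaves a term of order $\|T\|_2^2u/n$, which (1.2) need not absorb when $\|T\|_2$ is large. Their sharper bound again requires a second event. Barber and Kolar [2] follow this route in the restricted norm. For Gaussian copulas, Mitra and Zhang [9, Theorem 2] use the Hoeffding decomposition and also retain a term of order $s\log d/n$. For a related one-bit estimator, Dirksen et al. [4] obtain finer bounds from the full Taylor series around the population matrix, at the cost of a decoupling argument for its terms.

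Compared with the argument based on the decomposition above, (1.3) removes the cosine multiplier, the remainder, the entrywise concentration inequality and the second union bound. Its only tool is Schur's inequality for Hadamard products [10], which that argument already needs for the comparison $\|T\|_2\le\|\Sigma\|_2$.

The ingredients are classical. The positivity of $\widehat T$ is noted in [13], and telescoping is the usual way to estimate a power series in a Banach algebra. We have not seen the two combined into (1.3). The arcsine series argument for $\|T\|_2\le\|\Sigma\|_2$ is taken from [5]; see also [13, Theorem 2.3]. Averaging over orderings of the sample is due to Hoeffding [6], and our Chernoff bound in a fixed direction is the one in [5]. The random test vector is a direct form of the volume comparison behind the usual net bound (Vershynin [12]). All of these steps are proved below.

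### 1.2. Notation system

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|v\|_0$ for the number of nonzero entries of $v$. For a symmetric $M\in\mathbb R^{d\times d}$, let
$$
\|M\|_{2,s}:=\sup_{\|v\|_2=1,\ \|v\|_0\le s}|v^\top Mv|=\max_{|J|=s}\|M_{J,J}\|_2 . \tag{1.4}
$$
This is the quantity bounded in [5]; see Remark 4.3. In particular, $\|M\|_{2,d}=\|M\|_2$.

The entrywise product is denoted by $\circ$, and $M^{\circ k}$ is the $k$th entrywise power, with $M^{\circ0}$ the matrix of ones. We write $A\preceq B$ when $B-A$ is positive semidefinite. The effective rank is $r_e(M):=\operatorname{Tr}(M)/\|M\|_2$. Finally, $\mathcal C_d$ is the set of positive semidefinite $d\times d$ matrices whose diagonal entries are at most one.

### 1.3. Paper organization

Section 2 recalls the model and the estimators. Sections 3 and 4 state the results under the spectral and restricted spectral norms. Section 5 contains the proofs, and Section 6 a short discussion. The proof of the main theorem consists of Sections 5.1 and 5.3, together with the two standard facts in Section 2.2.

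## 2. Preliminaries and background overview

### 2.1. Transelliptical distribution family

**Definition 2.1.** Let $\Sigma=\Gamma\Gamma^\top$ have unit diagonal, where $\Gamma\in\mathbb R^{d\times q}$ has rank $q$. We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if the functions $f_j$ are strictly increasing and
$$
(f_1(X_1),\dots,f_d(X_d))^\top\overset{d}{=}\xi\,\Gamma U,
$$
where $U$ is uniform on the unit sphere of $\mathbb R^q$, and $\xi$ is almost surely positive and independent of $U$.

Transelliptical vectors are understood to have continuous marginals. This is automatic for $q\ge2$. It is implicit in [5], because the identity (2.1) below fails without it.

### 2.2. Latent generalized correlation matrix estimation

Let $x_1,\dots,x_n$ and $\widetilde X$ be independent copies of a random vector $X\in\mathbb R^d$. Put $S:=\operatorname{sign}(X-\widetilde X)$ and $S_{i,i'}:=\operatorname{sign}(x_i-x_{i'})$, and define
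$$
T:=\mathbb E\,SS^\top,\qquad \widehat T:=\binom n2^{-1}\sum_{i<i'}S_{i,i'}S_{i,i'}^\top,\qquad \widehat\Sigma:=\sin[\tfrac\pi2\widehat T].
$$
These formulas show that $T,\widehat T\in\mathcal C_d$. We need two standard facts.

First, for transelliptical $X$,
$$
T=\tfrac2\pi\arcsin[\Sigma],\qquad\text{so that}\qquad \Sigma=\sin[\tfrac\pi2T] \tag{2.1}
$$
(Lindskog et al. [8, Theorem 2]). Indeed, $\xi U-\widetilde\xi\widetilde U$ is orthogonally invariant and almost surely nonzero, so its direction is uniform. Thus $S$ has the law of $\operatorname{sign}(Z)$ with $Z\sim N_d(0,\Sigma)$, and (2.1) is the Gaussian arcsine formula.

Second, let $X$ be arbitrary, let $m:=\lfloor n/2\rfloor$, and put
$$
\Delta:=\widehat T-T,\qquad Y_i:=S_{2i-1,2i}S_{2i-1,2i}^\top-T\quad(1\le i\le m).
$$
The $Y_i$ are independent copies of $SS^\top-T$. Averaging $\sum_iY_i$ over the $n!$ orderings of the sample gives $m\Delta$, since all pairs occur equally often. By Jensen's inequality,
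$$
\mathbb EF(m\Delta)\le\mathbb EF(Y_1+\dots+Y_m)\qquad\text{for every convex }F. \tag{2.2}
$$

## 3. Rate of convergence under spectral norm

We begin with the deterministic statement that carries any bound on $\widehat T-T$ over to $\widehat\Sigma-\Sigma$. It is used with $s=d$ in this section and with general $s$ in the next.

**Proposition 3.1.** *For all $A,B\in\mathcal C_d$ and $1\le s\le d$,*
$$
\big\|\sin[\tfrac\pi2A]-\sin[\tfrac\pi2B]\big\|_{2,s}\le4\|A-B\|_{2,s}
\qquad\text{and}\qquad
\big\|\tfrac2\pi\arcsin[A]\big\|_{2,s}\le\|A\|_{2,s}.
$$
*In particular, for transelliptical $X$,*
$$
\|\widehat\Sigma-\Sigma\|_{2,s}\le4\|\widehat T-T\|_{2,s}\qquad\text{and}\qquad\|T\|_2\le\|\Sigma\|_2. \tag{3.1}
$$

The next theorem contains Theorems 3.1 and 3.2 of [5]. We take $d\ge2$, since both errors vanish when $d=1$.

**Theorem 3.2.** *Let $X$ have continuous marginals, let $0<\alpha<1$, and put*
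$$
\delta(M):=4\sqrt{\frac{\{r_e(M)+1\}\log(d/\alpha)}{3n}}.
$$

*(i) If $\delta(T)\le1$, then $\|\widehat T-T\|_2\le\|T\|_2\,\delta(T)$ with probability larger than $1-2\alpha$.*

*(ii) If $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ and $\delta(\Sigma)\le1$, then $\|\widehat\Sigma-\Sigma\|_2\le4\|\Sigma\|_2\,\delta(\Sigma)$ with probability larger than $1-2\alpha$.*

## 4. Rate of convergence under restricted spectral norm

The hypothesis of the main theorem is Definition 4.4 of [5], which we write out with its constants named.

**Definition 4.1 (Sign sub-Gaussian condition).** The vector $X$ satisfies the sign sub-Gaussian condition with constants $K,c_0>0$ if there is a $t_0$ with $t_0\|T\|_2\ge c_0$ such that
$$
\mathbb E\exp\big[t\{(v^\top S)^2-v^\top Tv\}\big]\le\exp(K\|T\|_2^2\,t^2)\qquad\text{whenever }\|v\|_2=1,\ |t|<t_0. \tag{4.1}
$$

**Theorem 4.2 (Main theorem).** *Let $X$ satisfy the sign sub-Gaussian condition with constants $K,c_0$. Let $1\le s\le d$ and $0<\alpha<1$, and suppose that*
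$$
\frac un=\frac{s\{3+\log(d/s)\}+\log(1/\alpha)}{n}<\min\Big\{1,\frac{Kc_0^2}{2}\Big\}. \tag{4.2}
$$
*Then, with probability larger than $1-2\alpha$,*
$$
\|\widehat T-T\|_{2,s}\le4(2K)^{1/2}\|T\|_2\sqrt{u/n}. \tag{4.3}
$$
*If in addition $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$, then on the same event*
$$
\|\widehat\Sigma-\Sigma\|_{2,s}\le16(2K)^{1/2}\|\Sigma\|_2\sqrt{u/n}. \tag{4.4}
$$

Inequality (4.3) is (1.1), and (4.4) implies (1.2) because $16<2\pi^2$. For fixed $\alpha$, $K$ and $c_0$, condition (4.2) holds for all large $n$ when $s\log(ed/s)/n\to0$. The restriction involving $Kc_0^2/2$ is the one imposed in the proof in [5]. The restriction $u<n$ serves only to include odd $n$.

**Remark 4.3.** Two expressions in [5] must be read as they are used in the proof given there. The notation section defines $\|M\|_{2,s}$ through $\|Mv\|_2$, whereas the proof bounds (1.4). The growth condition is printed as $s\log(d/s)/n\to0$, whereas the proof also needs $s/n$ to be small. The latter follows from the former when $s\le d/2$.

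Neither literal reading gives a true statement. Take $X\sim N_d(0,I_d)$, which satisfies (4.1) with absolute constants, and $d=n^4$. The matrix $\widehat T$ has trace $d$ and rank at most $n^2/2$. Therefore
$$
\|\widehat T-I_d\|_2\ge2n^2-1,\qquad \max_j\|(\widehat T-I_d)e_j\|_2^2\ge d^{-1}\operatorname{Tr}(\widehat T^2)-1\ge2n^2-1,
$$
where the $e_j$ are the coordinate vectors. The right-hand side of (1.1), however, is $O(n^{3/2})$ for $s=d$ and $o(1)$ for $s=1$.

## 5. Technical proofs

### 5.1. Proof of Proposition 3.1

Let $C\in\mathcal C_d$ and write $C=\sum_lc_lc_l^\top$. For symmetric $M$ and any vector $v$,
$$
v^\top(C\circ M)v=\sum_l(v\circ c_l)^\top M(v\circ c_l),\qquad \sum_l\|v\circ c_l\|_2^2=\sum_jC_{jj}v_j^2\le\|v\|_2^2 .
$$
Since $\|v\circ c_l\|_0\le\|v\|_0$, this gives Schur's inequality in the form
$$
\|C\circ M\|_{2,s}\le\|M\|_{2,s}. \tag{5.1}
$$
Now apply (5.1) repeatedly, with $C=A$ or $C=B$, to each term of
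$$
A^{\circ k}-B^{\circ k}=\sum_{j=0}^{k-1}A^{\circ j}\circ B^{\circ(k-1-j)}\circ(A-B).
$$
We obtain $\|A^{\circ k}-B^{\circ k}\|_{2,s}\le k\|A-B\|_{2,s}$. Summing the sine series yields
$$
\big\|\sin[\tfrac\pi2A]-\sin[\tfrac\pi2B]\big\|_{2,s}\le\sum_{k\text{ odd}}\frac{(\pi/2)^k}{k!}\,k\,\|A-B\|_{2,s}=\frac\pi2\cosh\Big(\frac\pi2\Big)\|A-B\|_{2,s},
$$
and $\frac\pi2\cosh\frac\pi2=3.94\ldots<4$.

For the second inequality, recall that $\frac2\pi\arcsin x=\sum_{k\ge1}b_kx^k$ on $[-1,1]$, where $b_k\ge0$ and $\sum_kb_k=1$. The entries of $A$ lie in $[-1,1]$, and (5.1) gives $\|A^{\circ k}\|_{2,s}\le\|A\|_{2,s}$ for $k\ge1$. Summing proves the inequality. Finally, (3.1) follows from (2.1), because $\widehat T,T,\Sigma\in\mathcal C_d$. ∎

### 5.2. Proof of Theorem 3.2

This subsection is not needed for the main theorem. We use the method of Ahlswede and Winter [1]. It relies on two facts about symmetric matrices (see Tropp [11, Section 2.4]): the map $M\mapsto\operatorname{Tr}e^M$ is convex, and the Golden–Thompson inequality $\operatorname{Tr}e^{M+N}\le\operatorname{Tr}(e^Me^N)$ holds.

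Let $H=T$ in case (i) and $H=\Sigma$ in case (ii). Put $\rho:=\|H\|_2$, $r:=r_e(H)=d/\rho$ and $\delta:=\delta(H)$. In both cases $\|T\|_2\le\rho$.

The matrices $SS^\top$ and $T$ are positive semidefinite with trace $d$. Hence
$$
\|Y_i\|_2\le d,\qquad \mathbb EY_i=0,\qquad \mathbb EY_i^2=dT-T^2\preceq d\rho I_d .
$$
Since $e^x\le1+x+\frac23x^2$ for $|x|\le\frac34$, we have $\mathbb Ee^{\theta Y_i}\preceq\exp(\frac23\theta^2d\rho)I_d$ for $|\theta|\le3/(4d)$. Apply (2.2), and then remove the $Y_i$ one at a time by the Golden–Thompson inequality and independence. This gives
$$
\mathbb E\operatorname{Tr}e^{\theta m\Delta}\le d\exp(\tfrac23m\theta^2d\rho).
$$
Markov's inequality with $\theta=\pm3\delta/(4d)$ now yields
$$
\mathbb P(\|\Delta\|_2>\rho\delta)\le2d\exp\Big(-\frac{3m\delta^2}{8r}\Big)=2d\exp\Big(-\frac{2m}{n}\cdot\frac{r+1}{r}\log\frac d\alpha\Big)<2\alpha .
$$
For the last step, $\delta\le1$ and $d\ge2$ imply $n>r+1$, so that $2m/n\ge1-1/n>r/(r+1)$. This proves (i), and (ii) follows from (3.1). ∎

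### 5.3. Proof of Theorem 4.2

Put $\zeta:=K\|T\|_2^2$ and $t:=\sqrt{2u/(n\zeta)}$. Then $t<t_0$ by (4.2), and the right-hand side of (4.3) equals $4\zeta t$.

*A fixed direction.* For a unit vector $v$, (2.2) and (4.1) give $\mathbb E\exp(\pm tm\,v^\top\Delta v)\le\exp(m\zeta t^2)$. By Markov's inequality and homogeneity, every $v\in\mathbb R^d$ satisfies
$$
\mathbb P\big(|v^\top\Delta v|>2\zeta t\|v\|_2^2\big)\le2e^{-m\zeta t^2}=2e^{-2mu/n}\le2e^{1-u}. \tag{5.2}
$$
The last step uses $2m\ge n-1$ and $u<n$.

*A random direction.* Independently of the data, choose a set of $s$ coordinates uniformly at random, and let $V$ be uniform in the unit ball of the subspace that they span.

Condition on the data. Choose $J$ with $|J|=s$ and a unit eigenvector $w\in\mathbb R^J$ of $\Delta_{J,J}$ whose eigenvalue has modulus $\|\Delta\|_{2,s}$. Suppose that $v\in\mathbb R^J$ makes an angle $\phi\le\pi/6$ with $w$ or $-w$. Splitting $v$ along $w$ and its orthogonal complement gives
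$$
|v^\top\Delta v|\ge(\cos^2\phi-\sin^2\phi)\,\|\Delta\|_{2,s}\|v\|_2^2\ge\tfrac12\|\Delta\|_{2,s}\|v\|_2^2 .
$$
The two balls in $\mathbb R^J$ with centers $\pm\frac23w$ and radius $\frac13$ are disjoint and lie in the unit ball. They consist of such vectors $v$, because $\sin(\pi/6)=\frac12$. The vector $V$ falls in one of them with probability $2\cdot3^{-s}\binom ds^{-1}$. By Fubini's theorem and (5.2),
$$
2\cdot3^{-s}\binom ds^{-1}\,\mathbb P\big(\|\Delta\|_{2,s}>4\zeta t\big)\le\mathbb P\big(|V^\top\Delta V|>2\zeta t\|V\|_2^2\big)\le2e^{1-u}.
$$
Since $\binom ds\le(ed/s)^s$, we conclude that
$$
\mathbb P\big(\|\Delta\|_{2,s}>4\zeta t\big)\le\Big(\frac{3ed}{s}\Big)^se^{1-u}=e\Big(\frac3{e^2}\Big)^s\alpha\le\frac3e\,\alpha<2\alpha .
$$
This proves (4.3). Combining (4.3) with (3.1) proves (4.4). ∎

## 6. Discussions

The second-order term in (1.2) comes from the method of proof. It appears when the sine is expanded in powers of $\widehat T-T$, which is not positive semidefinite. An expansion in powers of $\widehat T$ and $T$ themselves keeps Schur's inequality available at every order.

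Proposition 3.1 uses nothing about how the sample was generated. It therefore also applies to dependent observations, and to any other estimator of $T$ with values in $\mathcal C_d$. It does not cover estimators that may leave $\mathcal C_d$, such as thresholded ones. For those, the inequality of Wegkamp and Zhao [13] remains available.

Han and Liu [5, Remark 4.10] left open whether some transelliptical distribution violates the sign sub-Gaussian condition. Barber and Kolar [2] proved that $S$ is sub-Gaussian at a scale given by the condition number of $\Sigma$; see also Zou and Vershynin [14]. The Appendix notes that a known Gaussian inequality gives the condition for the whole family, with absolute constants.

## Appendix

Nothing in this appendix is used in Section 5. We quote the following case of Chen et al. [3, Theorem 1(i)]. If $Z\sim N_d(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\Sigma\preceq pI_d$, then for all nonnegative measurable functions $g_j$,
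$$
\mathbb E\prod_jg_j(Z_j)\le\prod_j\{\mathbb Eg_j(Z_j)^p\}^{1/p}. \tag{A.1}
$$
Kawada [7, Section 6.2] applies this inequality to sums of Gaussian signs in a different problem.

**Lemma A.1.** *Every transelliptical vector satisfies the sign sub-Gaussian condition with $K=4\pi^2$ and $c_0=1/(2\pi)$.*

*Proof.* Let $p:=\|\Sigma\|_2$ and $\|v\|_2=1$. Since $S$ has the law of $\operatorname{sign}(Z)$, (A.1) gives
$$
\mathbb Ee^{\theta v^\top S}\le\prod_j\cosh(p\theta v_j)^{1/p}\le e^{p\theta^2/2}\qquad(\theta\in\mathbb R).
$$
Thus $Q:=(v^\top S)^2$ satisfies $\mathbb P(Q>x)\le2e^{-x/(2p)}$, and so $\mathbb EQ^k\le2\,k!\,(2p)^k$. For $|t|<t_0:=1/(4p)$,
$$
\mathbb Ee^{tQ}\le1+t\,\mathbb EQ+2\sum_{k\ge2}(2p|t|)^k\le\exp(t\,\mathbb EQ+16p^2t^2).
$$
In the series $T=\sum_kb_k\Sigma^{\circ k}$ we have $b_1=2/\pi$, and every term is positive semidefinite by the Schur product theorem. Hence $p\le\frac\pi2\|T\|_2$. It follows that $16p^2\le4\pi^2\|T\|_2^2$ and $t_0\|T\|_2\ge1/(2\pi)$. ∎

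Consequently, Theorem 4.2 applies with $K=4\pi^2$ to every transelliptical distribution whenever $n>2u$.
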